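\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\emph{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pt}{\partial_t}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Observability cost for 1D Schr\"odinger equations]
{The observability cost for one-dimensional Schr\"odinger equations with singular or time-dependent potentials}
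\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the cost of observing the Schr\"odinger equation on $\R$, in time $T$, from a set of density at least $\zeta$ in every interval of length $L$. For real time-independent potentials of size $M$, either bounded or uniformly locally integrable, the cost is at most $C\zeta^{-3}T^{-1}\exp(C(L^2/T+L\sqrt M))$ with $C$ absolute. This improves the bound $Ce^{C/T^2}$ of Su, Sun and Yuan. With $L^{4/3}M^{2/3}$ in place of $L\sqrt M$, the estimate holds for bounded time-dependent potentials, scalar or matrix-valued, provided that they are Hermitian or that $T\le L^2$. An unbounded real scalar potential with bounded local oscillation may be added. For $\zeta\le1/2$, both bounds are optimal up to the value of $C$, the second one in the class of Hermitian systems. For bounded potentials, we also obtain the cost $Ce^{C/T}$ on relatively dense Ahlfors regular sets of any positive dimension.
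\end{abstract}
\maketitle

\section{Introduction}
\subsection{Main results}
This note concerns the equation
\begin{equation}\label{equ:LS}
i\pt u-\partial_x^2u+Vu=0\quad\mbox{on }(0,T)\times\R,\qquad u_{|t=0}=u_0\in L^2(\R).
\end{equation}
Given a measurable set $\Omega\subset\R$, the observability cost $\Cobs=\Cobs(T,V,\Omega)$ is the least constant, possibly infinite, for which all solutions satisfy
\begin{equation}\label{def:ob}
\|u_0\|_{L^2(\R)}^2\le \Cobs\int_0^T\|u(t)\|_{L^2(\Omega)}^2\dd t.
\end{equation}

\begin{definition}
Given $L>0$ and $\zeta\in(0,1]$, a measurable set $\Omega\subset \R$ is called $(L,\zeta)$-thick when $|\Omega\cap I|\ge\zeta L$ for all intervals $I$ of length $L$.
\end{definition}

For such sets and for real $V\in C(\R)\cap L^\infty(\R)$, Su, Sun and Yuan \cite[Theorem 1.2]{SSY} proved that $\Cobs\le Ce^{C/T^2}$, with an unspecified constant $C=C(V,L,\zeta)$. Our aim is to find how the cost depends on each parameter, and to enlarge the class of potentials.

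We begin with time-independent real potentials $V\in L^1_{loc}(\R)$ such that, for some $M>0$,
\begin{equation}\label{hyp:V}
\frac1{|I|}\int_I|V|\dd x\le M\quad\mbox{for all intervals $I$ of length }M^{-1/2}.
\end{equation}
This holds if $|V|\le M$. It also holds for $M$ large as soon as $\sup_x\int_x^{x+1}|V|<\infty$. The solutions are $u(t)=e^{itH}u_0$, where $H=-\partial_x^2+V$ is defined by its quadratic form.

\begin{theorem}\label{thm:stat}
There is an absolute constant $C$ with the following property. If $\Omega$ is $(L,\zeta)$-thick and $V=V(x)$ is real and satisfies \eqref{hyp:V}, then for all $T>0$,
\begin{equation*}
\Cobs\le\frac{C}{\zeta^3T}\exp\left(C\Big(\frac{L^2}{T}+L\sqrt M\Big)\right).
\end{equation*}
\end{theorem}

Next, we let the potential depend on time and we allow $u$ to take values in $\CC^N$, $N\ge1$. We assume that $V=W\,\mathrm{Id}+V_0$, where $W:[0,T]\times\R\to\R$ is Borel and locally bounded, $V_0:[0,T]\times\R\to\CC^{N\times N}$ is measurable, and
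\begin{equation}\label{hyp:Vt}
|V_0(t,x)|\le M,\qquad |W(t,x)-W(t,y)|\le M\quad\mbox{whenever }|x-y|\le L.
\end{equation}
A solution is now any $u\in C([0,T];L^2(\R;\CC^N))$ satisfying \eqref{equ:LS} in the sense of distributions.

\begin{theorem}\label{thm:time}
There is an absolute constant $C$ with the following property. If $\Omega$ is $(L,\zeta)$-thick, $T>0$, and $V=W\,\mathrm{Id}+V_0$ satisfies \eqref{hyp:Vt}, then
\begin{equation*}
\Cobs\le\frac{C}{\zeta^3T_*}\exp\left(C\Big(\frac{L^2}{T}+L^{4/3}M^{2/3}\Big)\right),
\end{equation*}
where $T_*=T$ if $V_0$ is Hermitian and $T_*=\min(T,L^2)$ otherwise.
\end{theorem}

\begin{remark}
Theorem \ref{thm:time} covers all real Lipschitz potentials, as well as $|x|^p$ for $0<p\le1$. It also applies to the difference of two bounded solutions in $C([0,T];L^2)$ of $i\pt u-\partial_x^2u+g(u)=0$, with $g:\CC\to\CC$ locally Lipschitz, because this difference solves \eqref{equ:LS} with a bounded complex potential.
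\end{remark}

The next result gives lower bounds of the same form, jointly in $T$, $L$, $\zeta$ and $M$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $T,L,M>0$ and $0<\zeta\le\frac12$, and let $\Omega$ be the $(L,\zeta)$-thick set $L\Z+[-\frac{\zeta L}2,\frac{\zeta L}2]$.
\begin{enumerate}
\item For some smooth real $V=V(x)$ with $|V|\le M$,
\[
\Cobs\ge\frac{c}{\zeta^3T}\exp\left(c\Big(\frac{L^2}{T}+L\sqrt M\Big)\right).
\]
\item For some smooth Hermitian $2\times2$ potential $V=V(t,x)$ with $|V|\le M$,
\[
\Cobs\ge\frac{c}{\zeta^3T}\exp\left(c\Big(\frac{L^2}{T}+L^{4/3}M^{2/3}\Big)\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For scalar time-dependent potentials, these results place the best power of $M$ in $[\frac12,\frac23]$. We do not determine it.
\end{remark}

The method also applies to certain sets of Lebesgue measure zero. Given $0<\delta\le1$, $D\ge1$ and $L>0$, we call a Borel measure $\mu$ on $\R$ \emph{$(\delta,D,L)$-regular} if $\supp\mu$ meets every closed interval of length $L$ and
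\[
D^{-1}r^\delta\le\mu([x-r,x+r])\le Dr^\delta\quad\mbox{for }x\in\supp\mu,\ 0<r\le L.
\]
An example is the periodic extension of the middle-thirds Cantor measure. The traces $u(\cdot,x)$ in the next statement are defined by Lemma \ref{le:trace}, which also shows that the right-hand side is finite.

\begin{theorem}\label{thm:frac}
Let $\mu$ be $(\delta,D,L)$-regular and let $M>0$. There is $C=C(\delta,D,L,M)$ such that, for all $T>0$ and all measurable $V:[0,T]\times\R\to\CC^{N\times N}$ with $|V|\le M$, the solutions of \eqref{equ:LS} satisfy
\[
\|u_0\|^2_{L^2(\R)}\le Ce^{C/T}\int_\R\int_0^T|u(t,x)|^2\dd t\dd\mu(x).
\]
\end{theorem}

By the usual duality argument \cite{Li}, the upper bounds translate into estimates for controls.

\begin{corollary}
Let $\Omega$ be $(L,\zeta)$-thick and $T>0$. Let $V$ be as in Theorem \ref{thm:stat}, or let $V=V(t,x)$ be Hermitian with $|V|\le M$. Denote by $K$ the upper bound in Theorem \ref{thm:stat} or \ref{thm:time}, respectively. Then any $u_0\in L^2$ can be steered to any $u_1\in L^2$ in time $T$ along $i\pt u-\partial_x^2u+Vu=\mathbf 1_\Omega f$, with $\|f\|^2_{L^2((0,T)\times\R)}\le K(\|u_0\|_{L^2}+\|u_1\|_{L^2})^2$.
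\end{corollary}

\subsection{Previous results}
For $V=0$, thickness is equivalent to observability in some time, by Huang--Wang--Wang \cite{HWW} and Martin--Pravda-Starov \cite{MP}. The work closest to ours is \cite{SSY}, which reaches all times and also explains the extension to real $V\in L^\infty(\R)$. Its proof joins a high-frequency resolvent estimate to a spectral inequality, by way of the heat equation and an FBI transform. Related resolvent arguments in $\R^d$ appear in Le Balc'h--Yu \cite{LY} and Green--Kleinhenz \cite{GK}. Under the geometric control condition, the cost obtained in \cite{GK} is again $Ce^{C/T^2}$.

Recently, Chen--Liu--Liu \cite{CLL} showed that the observable sets for $V=|x|$ are the thick sets, and Y.~Wang \cite{Wa} did the same for $|x|^p$ with $0<p<1$. Their proofs of sufficiency use compactness and give no explicit cost. Theorem \ref{thm:time} contains these sufficiency statements, with the cost $Ce^{C/T}$. It does not cover the range $1<p\le2$, which is also studied in \cite{Wa}.

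Each factor in our bounds has a precedent for observation from open sets or from the boundary. For the rate $e^{C/T}$, see Miller \cite{Mi} and Tenenbaum--Tucsnak \cite{TT}. The inverse cube of the width appears for thin neighborhoods of the boundary in Fabre \cite{Fa}, and the cube of the density appears for a single frequency in \cite[Lemma 3.3]{CLL}. The factor $e^{C\sqrt M}$ goes back to Zuazua's work \cite{Zu} on 1D waves. The power $2/3$ is optimal for parabolic and hyperbolic systems in even dimensions, by Duyckaerts--Zhang--Zuazua \cite{DZZ}, who rely on Meshkov's example \cite{Me}.

Bounded potentials can be absorbed in Carleman estimates for the Schr\"odinger operator; see \cite{BP,MOR} and the recent work \cite{ZL}. For the heat equation with bounded time-dependent potentials, observability from measurable sets was obtained by Zhu \cite{Zh} and Wang--Zhang \cite{WZ}. We know of no earlier result of this kind for \eqref{equ:LS} on general thick sets. Finally, Yu--Huang \cite{YH} showed that Schr\"odinger observability can fail on sets that are thick only in a fractal sense. Theorem \ref{thm:frac} gives a positive result under Ahlfors regularity.

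\subsection{Comments on the proof}
We avoid spectral inequalities, in which the power of $1/\zeta$ grows with the frequency (see \cite{Ko}). A solution of a second-order ODE is determined by its values at two nearby points. We use two points of $\Omega$, less than a wavelength apart, to recover the Cauchy data. The density $\zeta$ then multiplies the observation but not the source term. This is why $\zeta$ stays out of the exponential.

The Cauchy data are propagated across the gaps of $\Omega$ with a weight $e^{\psi(x)}$, where $|\psi'|$ is comparable to a large parameter $\lambda$. For real energies above $-4\lambda^2$, a sidewise energy estimate in the spirit of \cite{Zu} gives a weighted resolvent estimate with gain $\lambda^{-2}$. As in Burq--Zworski \cite{BZ}, we pass to the evolution by the Fourier transform in time. A Gaussian time cut-off makes the remaining energies negligible, and Theorem \ref{thm:stat} follows.

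For time-dependent potentials no energies can be discarded. Using the convexity of $\psi$ between observation points, we prove an estimate for $-\partial_x^2$ with gain $\lambda^{-3/2}$, uniformly over all \emph{complex} energies. On a short time window the Gaussian is close to an exponential, which only shifts the energy in the imaginary direction. Adding up the windows gives a Carleman estimate whose only observation term is the $L^2$ norm on $\Omega$.

Section \ref{S:nota} fixes notation. Sections \ref{S:samp} and \ref{S:res} contain the sampling inequality and the resolvent estimates. The upper bounds are proved in Section \ref{S:main} and the lower bounds in Section \ref{S:sharp}. Two standard facts are proved in Appendix \ref{App}.

\section{Notation and conventions}\label{S:nota}
Unless stated otherwise, $C$ and $c$ are positive absolute constants, independent of $N$. Vectors carry the Euclidean norm and matrices the operator norm. We write $\|f\|$, $\|f\|_I$ and $\|f\|_{I,\mu}$ for the norms of $L^2(\R)$, $L^2(I)$ and $L^2(I,\mu)$. For functions of $(t,x)$, the same symbols include the $L^2$ norm in $t\in\R$. A hat denotes the transform in time, $\widehat w(\tau)=(2\pi)^{-1/2}\int e^{-it\tau}w(t)\dd t$.

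Replacing $u$ by $u(L^2t,Lx)$ changes $(T,L,\zeta,M)$ into $(T/L^2,1,\zeta,L^2M)$ and preserves $T\Cobs$. We therefore take $L=1$ in Theorems \ref{thm:stat}, \ref{thm:time} and \ref{thm:sharp}. In Theorem \ref{thm:frac} we rescale to $L=\frac13$, which modifies $D$ and $M$.

Suppose that \eqref{hyp:V} holds and that $\lambda\ge\sqrt M$. Then
\begin{equation}\label{est:V}
\int_I|V|\le\lambda\ \mbox{ if }|I|\le\lambda^{-1},\qquad \int_I|V|\le\lambda^2|I|+\lambda\ \mbox{ for every interval }I.
\end{equation}
If $|I|=\lambda^{-1}$, we have $\sup_I|f|^2\le\lambda\|f\|_I^2+2\|f\|_I\|f'\|_I$. Summing over a tiling of $\R$ gives $\int|V||f|^2\le\frac12\|f'\|^2+3\lambda^2\|f\|^2$. Hence the form of $-\partial_x^2+V$ on $H^1(\R)$ defines a self-adjoint operator $H$, with
\begin{equation}\label{est:H}
H\ge-3\lambda^2\quad\mbox{and}\quad D(H)\subset W^{2,1}_{loc}(\R).
\end{equation}

The following two lemmas are proved in Appendix \ref{App}.

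\begin{lemma}\label{le:mass}
Under \eqref{hyp:Vt}, solutions satisfy $e^{-Mt}\|u_0\|\le\|u(t)\|\le e^{Mt}\|u_0\|$. If $V_0$ is Hermitian, then $\|u(t)\|=\|u_0\|$.
\end{lemma}

\begin{lemma}\label{le:trace}
If $|V|\le M$, each solution has a representative for which $x\mapsto u(\cdot,x)$ is continuous from $\R$ to $L^2(0,T)$, and
\[
\sum_{n\in\Z}\sup_{x\in[n,n+1]}\|u(\cdot,x)\|^2_{L^2(0,T)}\le C(T,M)\|u_0\|^2.
\]
\end{lemma}

\section{Sampling inequality}\label{S:samp}
The observation region enters the upper bounds only through the following property.

\begin{definition}\label{def:samp}
A locally finite Borel measure $\mu$ on $\R$ is \emph{$A$-sampling} if, for each integer $\lambda\ge2$, there are points $p_j\in[2j,2j+1]$, $j\in\Z$, with the following property. Let $J$ be one of the intervals
\[
J_j^-=[p_j-\lambda^{-1},p_j],\qquad J_j^+=[p_j,p_j+\lambda^{-1}],
\]
let $0<r\le\lambda^{-1}$, and let $f\in C(J;\CC^N)$. Then there are $x_1,x_2\in J$ such that
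\begin{equation}\label{est:samp}
0<x_2-x_1\le r\quad\mbox{and}\quad\frac{r}{x_2-x_1}\big(|f(x_1)|+|f(x_2)|\big)\le A\lambda^{1/2}\|f\|_{J,\mu}.
\end{equation}
\end{definition}

Note that the points $p_j$ depend neither on $r$ nor on $f$.

\begin{lemma}\label{le:samp}
\begin{enumerate}
\item If $\Omega$ is $(1,\zeta)$-thick, then $\mu=\mathbf 1_\Omega\dd x$ is $A$-sampling with $A=64\zeta^{-3/2}$.
\item A $(\delta,D,\frac13)$-regular measure is $A$-sampling with $A=A(\delta,D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with a remark common to both cases. Suppose that $\mu(J)\ge m>0$ and that $J\cap\supp\mu$ is covered by $n$ intervals of length $r$. By Chebyshev's inequality, $|f|^2\le2m^{-1}\|f\|^2_{J,\mu}$ on a subset of $J$ of measure at least $m/2$. Hence there is a set $E\subset J$ with
\begin{equation}\label{est:E}
\operatorname{diam}E\le r,\qquad\mu(E)\ge\frac m{2n},\qquad |f|\le\Big(\frac2m\Big)^{1/2}\|f\|_{J,\mu}\ \mbox{ on }E.
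\end{equation}

(i) Divide $[2j,2j+1]$ into $\lambda$ equal intervals. One of them has $\mu$-measure at least $\zeta/\lambda$. Let $p_j$ split it into two parts of equal $\mu$-measure. For $J=J_j^\pm$ we may then take $m=\zeta/(2\lambda)$ and $n\le2/(\lambda r)$. Thus $|E|\ge\zeta r/8$, and $E$ contains two points at distance at least $\zeta r/16$. For these points, the left-hand side of the last inequality in \eqref{est:samp} is at most $16\zeta^{-1}\cdot4(\lambda/\zeta)^{1/2}\|f\|_{J,\mu}$.

(ii) Here constants depend on $\delta$ and $D$. We have $\mu(I)\le C|I|^\delta$ for all intervals with $|I|\le1$, so $\mu$ has no atoms. Choose a point of $\supp\mu$ in $[2j+\frac13,2j+\frac23]$. The interval of length $\lambda^{-1}$ centered there lies in $[2j,2j+1]$. Let $p_j$ split it into two parts of equal measure. We may then take $m=c\lambda^{-\delta}$.

Consider a maximal $\frac r2$-separated subset of $J\cap\supp\mu$, with $n$ points. The intervals of radius $\frac r2$ around these points cover $J\cap\supp\mu$. Those of radius $\frac r5$ are disjoint and lie in an interval of length $2/\lambda$, so $n\le C(\lambda r)^{-\delta}$. Now \eqref{est:E} gives $\mu(E)\ge cr^\delta$, whence $\operatorname{diam}E\ge cr$. Since $\lambda^{\delta/2}\le\lambda^{1/2}$, we obtain \eqref{est:samp}.
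\end{proof}

Until the end of Section \ref{S:main}, $\mu$ is an $A$-sampling measure, $\lambda\ge2$ is an integer, the points $p_j$ are those of Definition \ref{def:samp}, and $J_j=J_j^-\cup J_j^+$. In the next lemma, it is essential that $A$ does not multiply the source term.

\begin{lemma}\label{le:Cauchy}
Let $J=J_j^\pm$ and $\nu\ge\lambda$. Let $q\in L^1(J;\CC)$ satisfy $\int_I|q|\le2\nu$ for all intervals $I\subset J$ with $|I|\le\nu^{-1}$. If $f\in W^{2,1}(J;\CC^N)$ and $F=f''-qf\in L^2(J)$, then there is $y\in J$ such that
\[
\nu|f(y)|+|f'(y)|\le48A\nu\lambda^{1/2}\|f\|_{J,\mu}+4\lambda^{-1/2}\|F\|_J.
\]
\end{lemma}

\begin{proof}
Apply \eqref{est:samp} with $r=1/(8\nu)$. Set $I=[x_1,x_2]$, $a=A\lambda^{1/2}\|f\|_{J,\mu}$ and $S=\max_I(|f|+r|f'|)$. On $I$, the derivative $f'$ differs from its mean value $\frac{f(x_2)-f(x_1)}{x_2-x_1}$ by at most $\int_I|f''|$. Therefore
\[
r\max_I|f'|\le a+r\int_I|f''|,\qquad\max_I|f|\le a+r\max_I|f'|.
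\]
It follows that
\[
S\le3a+2r\int_I|f''|\le3a+4r\nu S+2r\int_J|F|.
\]
As $4r\nu=\frac12$, we get $S\le6a+4r\lambda^{-1/2}\|F\|_J$. Divide by $r$ and take $y=x_1$.
\end{proof}

\section{Resolvent estimates}\label{S:res}
Let $d(x)$ be the distance from $x$ to $\{p_j:j\in\Z\}$. Since $1\le p_{j+1}-p_j\le3$, we have $d\le\frac32$. Define
\[
\psi=\lambda(d^2-7d),\qquad I_j=[p_j,p_{j+1}],\qquad I_j^*=J_j\cup I_j\cup J_{j+1}.
\]
Then $\psi$ is Lipschitz, $\psi(p_j)=0$, and
\begin{equation}\label{est:psi}
-9\lambda\le\psi\le0,\qquad\psi\ge-7\ \mbox{ on }J_j,\qquad4\lambda\le|\psi'|\le7\lambda\ \mbox{ a.e.}
\end{equation}
On each half of $I_j$ we have $\psi''=2\lambda$, and $\psi'$ jumps upwards at the midpoint. Thus
\begin{equation}\label{est:convex}
\psi''\ge2\lambda\quad\mbox{in the interior of $I_j$, in the sense of measures.}
\end{equation}

\subsection{Real energies}

\begin{proposition}\label{pr:real}
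Assume \eqref{hyp:V} and $\lambda\ge\sqrt M$. For all $\tau\ge-4\lambda^2$ and $f\in D(H)$,
\[
\|e^\psi f\|\le C\lambda^{-2}\|e^\psi(H-\tau)f\|+CA\|f\|_{\R,\mu}.
\]
\end{proposition}

\begin{proof}
Set $G=(H-\tau)f$, $\nu=\max(2\lambda,\sqrt{|\tau|})$ and $\mathcal E=(\nu^2|f|^2+|f'|^2)^{1/2}$. Then $|\nu^2-\tau|\le8\lambda^2$ and
\[
(\mathcal E^2)'=2\re\Big(\overline{f'}\big((\nu^2-\tau+V)f-G\big)\Big).
\]
Since $2|f||f'|\le\mathcal E^2/\nu$, the locally absolutely continuous function $\mathcal E$ satisfies
\[
|\mathcal E'|\le\Big(2\lambda+\frac{|V|}{4\lambda}\Big)\mathcal E+|G|\quad\mbox{a.e.}
\]
By Gr\"onwall's inequality and \eqref{est:V}, for all $x,y\in\R$,
\begin{equation}\label{est:Gron}
\mathcal E(x)\le Ce^{3\lambda|x-y|}\mathcal E(y)+C\left|\int_y^xe^{3\lambda|x-s|}|G(s)|\dd s\right|.
\end{equation}
The function $q=V-\tau$ satisfies $\int_I|q|\le\lambda+\nu\le2\nu$ when $|I|\le\nu^{-1}$. We apply Lemma \ref{le:Cauchy} on $J_j^+$, then \eqref{est:Gron} with $x=p_j$, and use \eqref{est:psi}. This gives
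\begin{equation}\label{est:Ep}
\mathcal E(p_j)\le CA\nu\lambda^{1/2}\|f\|_{J_j,\mu}+C\lambda^{-1/2}\|e^\psi G\|_{J_j}.
\end{equation}
Let $Z_j=\{x:d(x)=|x-p_j|\}$, an interval containing $J_j$. If $x\in Z_j$ and $s$ lies between $p_j$ and $x$, then $\psi(x)\le\psi(s)-4\lambda|x-s|$. Hence \eqref{est:Gron} with $y=p_j$ yields
\[
e^{\psi(x)}\mathcal E(x)\le Ce^{-\lambda|x-p_j|}\mathcal E(p_j)+C\int_{Z_j}e^{-\lambda|x-s|}e^{\psi(s)}|G(s)|\dd s,\qquad x\in Z_j.
\]
By Young's convolution inequality and \eqref{est:Ep},
\[
\nu\|e^\psi f\|_{Z_j}\le CA\nu\|f\|_{J_j,\mu}+C\lambda^{-1}\|e^\psi G\|_{Z_j}.
\]
It remains to divide by $\nu\ge\lambda$, square, and sum over $j$.
\end{proof}

\subsection{Complex energies}

\begin{proposition}\label{pr:complex}
For all $z\in\CC$, $j\in\Z$ and $f\in H^2(I_j^*;\CC^N)$,
\[
\|e^\psi f\|_{I_j}\le C\lambda^{-3/2}\|e^\psi(f''-zf)\|_{I_j^*}+CA\lambda^{1/2}\|f\|_{I_j^*,\mu}.
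\]
\end{proposition}

\begin{proof}
Write $z=\kappa^2$ with $\alpha=\re\kappa\ge0$. Set $\nu=\max(\lambda,|\kappa|)$, $F=f''-zf$ and
\[
R=A\nu\lambda^{1/2}\|f\|_{I_j^*,\mu}+\lambda^{-1/2}\|e^\psi F\|_{I_j^*}.
\]
It suffices to show that $\nu\|e^\psi f\|_{I_j}\le CR$. The functions $g_\pm=f'\pm\kappa f$ satisfy
\begin{equation}\label{equ:g}
g_\pm'\mp\kappa g_\pm=F,\qquad2f'=g_++g_-,\qquad2\kappa f=g_+-g_-.
\end{equation}

\textbf{Step 1.} Cauchy data at the endpoints. Let $k\in\{j,j+1\}$ and $p=p_k$. We claim that
\begin{equation}\label{est:data}
\nu|f(p)|+|f'(p)|\le CR.
\end{equation}
By \eqref{est:psi} we have $\int_{J_k}|F|\le CR$. Lemma \ref{le:Cauchy} with $q=z$ gives points $y_\pm\in J_k^\pm$ at which $\nu|f|+|f'|\le CR$. If $|\kappa|\le\lambda$, the function $\mathcal E=\lambda|f|+|f'|$ satisfies $|\mathcal E'|\le\lambda\mathcal E+|F|$, and \eqref{est:data} follows from $|y_+-p|\le\lambda^{-1}$. If $|\kappa|>\lambda$, we integrate the equation for $g_+$ from the right and the equation for $g_-$ from the left:
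\[
g_\pm(p)=e^{-\kappa|y_\pm-p|}g_\pm(y_\pm)-\int_p^{y_\pm}e^{-\kappa|s-p|}F(s)\dd s.
\]
Since $\alpha\ge0$, we obtain $|g_\pm(p)|\le CR$. Then \eqref{equ:g} gives \eqref{est:data}.

\smallskip
\textbf{Step 2.} A first-order inequality. For $\omega\in\CC$ and $g\in H^1(I_j;\CC^N)$, we have
\begin{equation}\label{est:first}
\begin{aligned}
&\int_{I_j}\big(2\lambda+(\psi'+\re\omega)^2\big)e^{2\psi}|g|^2\dd x\\
&\qquad\le\|e^\psi(g'-\omega g)\|^2_{I_j}+(7\lambda+|\re\omega|)\big(|g(p_j)|^2+|g(p_{j+1})|^2\big).
\end{aligned}
\end{equation}
Indeed, let $v=e^{\psi-ix\im\omega}g$ and $\beta=\psi'+\re\omega$. Then $e^\psi|g'-\omega g|=|v'-\beta v|$. Integrating the cross term $-\beta(|v|^2)'$ by parts, we find
\[
\|v'-\beta v\|_{I_j}^2=\|v'\|_{I_j}^2+\|\beta v\|_{I_j}^2+\int_{(p_j,p_{j+1})}|v|^2\dd\beta-\Big[\beta|v|^2\Big]_{p_j+0}^{p_{j+1}-0}.
\]
Now \eqref{est:first} follows from \eqref{est:psi} and \eqref{est:convex}.

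\smallskip
\textbf{Step 3.} Conclusion. Apply \eqref{est:first} to $g_\pm$ with $\omega=\pm\kappa$. By \eqref{equ:g} and \eqref{est:data}, the right-hand side is at most $C(\lambda+\alpha)R^2$. On the left, $2\lambda+(\psi'\pm\alpha)^2\ge c(\lambda+\alpha)$. This is clear if $\alpha\le14\lambda$, and otherwise it follows from $|\psi'\pm\alpha|\ge\alpha/2$. Therefore
\[
\|e^\psi g_\pm\|_{I_j}\le CR.
\]
If $|\kappa|\ge\lambda$, the last identity in \eqref{equ:g} finishes the proof. If $|\kappa|<\lambda$, then $\nu=\lambda$ and $|\psi'+\alpha|\ge3\lambda$. In this case, \eqref{est:first} with $g=f$ and $\omega=\kappa$, together with \eqref{est:data}, gives
\[
9\lambda^2\|e^\psi f\|^2_{I_j}\le\|e^\psi g_-\|_{I_j}^2+C\lambda^{-1}R^2\le CR^2.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:stat}, \ref{thm:time} and \ref{thm:frac}}\label{S:main}
Fix $\chi\in C_c^\infty((0,T);[0,1])$ with $\chi=1$ on $[\frac T4,\frac{3T}4]$ and $|\chi'|\le8/T$. Set
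\[
B=\frac{640\lambda}{T^2},\qquad\Phi(t)=-\frac B2\Big(t-\frac T2\Big)^2,\qquad\theta=\chi e^\Phi.
\]
For a solution $u$, let
\[
w=\theta u,\qquad\mathcal O^2=\int_\R\int_0^T|u|^2\dd t\dd\mu,
\]
so that $\|w\|_{\R,\mu}\le\mathcal O$. We have $\Phi\ge-\lambda$ for $|t-\frac T2|\le\frac T{20}$, and $\Phi\le-20\lambda$ for $|t-\frac T2|\ge\frac T4$. With \eqref{est:psi}, this gives
\begin{align}
\|e^\psi w\|&\ge c\sqrt T\,e^{-10\lambda}\min_{[0,T]}\|u(t)\|,\label{est:lower}\\
\|\chi'e^{\Phi+\psi}u\|&\le8T^{-1/2}e^{-20\lambda}\max_{[0,T]}\|u(t)\|.\label{est:cut}
\end{align}

\subsection{Time-independent potentials}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Let $\mu=\mathbf 1_\Omega\dd x$, $A=64\zeta^{-3/2}$ and
\[
\lambda=\big\lceil C_0(1+T^{-1}+\sqrt M)\big\rceil,
\]
where the absolute constant $C_0\ge200$ is fixed below. By the spectral theorem,
\[
\widehat w(\tau)=\widehat\theta(\tau-H)u_0\in D(H),\qquad(H-\tau)\widehat w(\tau)=i\,\widehat{\theta'u}(\tau).
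\]

\textbf{Step 1.} Energies below $-4\lambda^2$. Since $|\widehat{e^\Phi}(\sigma)|=B^{-1/2}e^{-\sigma^2/(2B)}$ and $\lambda T\ge200$,
\[
\int_{|\sigma|>\lambda^2}|\widehat{e^\Phi}|^2\dd\sigma\le\sqrt{\frac{2\pi}B}\,e^{-\lambda^4/(2B)}\le Te^{-30\lambda}.
\]
Moreover,
\[
\int_\R|e^\Phi-\theta|^2\dd t\le e^{-30\lambda}\int_\R e^{\Phi/2}\dd t\le Te^{-30\lambda}.
\]
By \eqref{est:H}, we have $\tau-H\le-\lambda^2$ when $\tau\le-4\lambda^2$. Consequently,
\begin{equation}\label{est:neg}
\int_{-\infty}^{-4\lambda^2}\|e^\psi\widehat w(\tau)\|^2\dd\tau\le\|u_0\|^2\int_{|\sigma|>\lambda^2}|\widehat\theta|^2\dd\sigma\le4Te^{-30\lambda}\|u_0\|^2.
\end{equation}

\textbf{Step 2.} Conclusion. For $\tau\ge-4\lambda^2$ we apply Proposition \ref{pr:real} to $\widehat w(\tau)$. Together with \eqref{est:neg} and Plancherel's theorem, it gives
\[
\|e^\psi w\|\le C\lambda^{-2}\|e^\psi\theta'u\|+CA\mathcal O+2\sqrt Te^{-15\lambda}\|u_0\|.
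\]
Here $\theta'u=\Phi'w+\chi'e^\Phi u$, and $|\Phi'|\le320\lambda/T$ on $[0,T]$. Using \eqref{est:cut}, $\|u(t)\|=\|u_0\|$ and $\lambda^2T\ge1$, we get
\[
\|e^\psi w\|\le\frac C{\lambda T}\|e^\psi w\|+CA\mathcal O+C\sqrt Te^{-15\lambda}\|u_0\|.
\]
For $C_0$ large, the first term on the right is at most $\frac14\|e^\psi w\|$, and by \eqref{est:lower} so is the last. Using \eqref{est:lower} once more, we find $T\|u_0\|^2\le CA^2e^{20\lambda}\mathcal O^2$. This is the stated bound for $L=1$.
\end{proof}

\subsection{Time-dependent potentials}
Let $P=i\pt-\partial_x^2$. We first turn Proposition \ref{pr:complex} into a Carleman estimate.

\begin{proposition}\label{pr:Carl}
Let $v\in L^2(\R\times I_j^*;\CC^N)$ have compact support in time, with $Pv\in L^2(\R\times I_j^*)$. If $\mu$ is not absolutely continuous, assume also that $v\in C(I_j^*;L^2(\R_t))$. Then
\[
\|e^{\Phi+\psi}v\|_{I_j}\le C\lambda^{-3/2}\Big(\|e^{\Phi+\psi}Pv\|_{I_j^*}+\sqrt B\,\|e^{\Phi+\psi}v\|_{I_j^*}\Big)+CA\lambda^{1/2}\|e^\Phi v\|_{I_j^*,\mu}.
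\]
\end{proposition}

\begin{proof}
Fix a real $\eta\in C_c^\infty(-1,1)$ with $\int\eta^2=1$. For $s\in\R$, set $\eta_s(t)=B^{1/4}\eta(\sqrt B(t-s))$ and $v_s=\eta_se^\Phi v$. Since $\Phi'(t)-\Phi'(s)=-B(t-s)$, we have
\[
(P-i\Phi'(s))v_s=G_s:=\eta_se^\Phi Pv+i\big(\eta_s'-B(t-s)\eta_s\big)e^\Phi v.
\]
Hence, for almost every $\tau$, the function $f=\widehat{v_s}(\tau,\cdot)$ belongs to $H^2(I_j^*)$ and solves
\[
f''-zf=-\widehat{G_s}(\tau,\cdot),\qquad z=-\tau-i\Phi'(s).
\]
We apply Proposition \ref{pr:complex}, square, and integrate in $\tau$. Plancherel's theorem gives
\begin{equation}\label{est:window}
\|e^\psi v_s\|^2_{I_j}\le C\lambda^{-3}\|e^\psi G_s\|^2_{I_j^*}+CA^2\lambda\|v_s\|^2_{I_j^*,\mu}.
\end{equation}
When $\mu$ is not absolutely continuous, the last term is justified as follows. We have $\widehat{v_s}\in L^2_{loc}(\R_\tau;H^2(I_j^*))$, so the representative used above is continuous in $x$ with values in $L^2_{loc}(\R_\tau)$. It therefore agrees for every $x$ with the transform of the trace $v_s(\cdot,x)$.

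To finish, we integrate \eqref{est:window} in $s$ and use that, for each $t$,
\[
\int_\R\eta_s(t)^2\dd s=1,\qquad\int_\R\big|\eta_s'(t)-B(t-s)\eta_s(t)\big|^2\dd s\le CB.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:time} and \ref{thm:frac}]
For Theorem \ref{thm:time} we take $\mu=\mathbf 1_\Omega\dd x$ and $A=64\zeta^{-3/2}$. For Theorem \ref{thm:frac} we take $W=0$ and $A=A(\delta,D)$; the continuity required in Proposition \ref{pr:Carl} then comes from Lemma \ref{le:trace}. In both cases \eqref{hyp:Vt} holds with $L=1$, and it suffices to prove
\begin{equation}\label{est:goal}
\|u_0\|^2\le\frac{CA^2}{T_*}\exp\big(C(T^{-1}+M^{2/3})\big)\mathcal O^2,
\end{equation}
where $T_*=T$ for Hermitian $V_0$ and $T_*=\min(T,1)$ otherwise. Let
\[
\lambda=\big\lceil C_0(1+T^{-1}+M^{2/3})\big\rceil,
\]
with $C_0$ a large absolute constant.

\smallskip
\textbf{Step 1.} Local gauge transformations. For $j\in\Z$, set
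\[
v_j(t,x)=\chi(t)\exp\Big(-i\int_0^tW(s,p_j)\dd s\Big)u(t,x).
\]
On $I_j^*$ we have $|x-p_j|\le4$, so $|V(t,x)-W(t,p_j)\mathrm{Id}|\le5M$. Therefore
\[
|v_j|=\chi|u|\quad\mbox{and}\quad|Pv_j|\le5M\chi|u|+|\chi'||u|\quad\mbox{on }\R\times I_j^*.
\]
We apply Proposition \ref{pr:Carl} to $v_j$, square, and sum over $j$. Each point lies in at most three of the intervals $I_j^*$, and so
\[
\|e^\psi w\|\le C\Big(\frac M{\lambda^{3/2}}+\frac1{\lambda T}\Big)\|e^\psi w\|+C\lambda^{-3/2}\|\chi'e^{\Phi+\psi}u\|+CA\lambda^{1/2}\mathcal O.
\]
For $C_0$ large the first term on the right is absorbed. By \eqref{est:lower}, \eqref{est:cut} and $\lambda T\ge1$,
\begin{equation}\label{est:minmax}
\sqrt Te^{-10\lambda}\min_{[0,T]}\|u(t)\|\le C\sqrt Te^{-20\lambda}\max_{[0,T]}\|u(t)\|+CA\lambda^{1/2}\mathcal O.
\end{equation}

\textbf{Step 2.} Conclusion. Suppose first that $V_0$ is Hermitian or that $T\le M^{-1/3}$. In the latter case $MT\le\lambda$. In both cases, Lemma \ref{le:mass} gives $e^{-\lambda}\|u_0\|\le\|u(t)\|\le e^\lambda\|u_0\|$. For $C_0$ large, \eqref{est:minmax} then yields
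\[
T\|u_0\|^2\le CA^2\lambda e^{22\lambda}\mathcal O^2,
\]
which implies \eqref{est:goal}. In the remaining case, we apply this result on the shorter interval $(0,M^{-1/3})$. The resulting constant is
\[
CA^2M^{1/3}\exp\big(C(M^{1/3}+M^{2/3})\big)\le C'A^2\exp(C'M^{2/3}).
\]
Since now $T_*\le1$, we again obtain \eqref{est:goal}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{S:sharp}
In this section $\Omega=\Z+[-\frac\zeta2,\frac\zeta2]$ with $\zeta\le\frac12$. We test \eqref{def:ob} on solutions of periodic modulus.

\begin{lemma}\label{le:per}
Let $V$ be bounded and Hermitian. Let $U$ be a smooth solution of $PU+VU=0$ on $[0,T]\times\R$, with $U$ and $\partial_xU$ bounded and $|U|$ $1$-periodic in $x$. Then
\[
\int_0^1|U(0,x)|^2\dd x\le\Cobs\int_0^T\int_{-\zeta/2}^{\zeta/2}|U|^2\dd x\dd t.
\]
\end{lemma}

\begin{proof}
Take a real $\varphi\in C_c^\infty(\R)$ with $\int\varphi^2=1$, and let $\varphi_R=R^{-1/2}\varphi(\cdot/R)$. Then $(P+V)(\varphi_RU)=O(R^{-1})$ in $L^\infty_tL^2_x$. By Duhamel's formula, the solution with datum $\varphi_RU(0)$ equals $\varphi_RU+O(R^{-1})$ in the same space. We apply \eqref{def:ob} to it and let $R\to\infty$, using $\int\varphi_R^2h\to\int_0^1h$ for bounded $1$-periodic $h$.
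\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
All the solutions below vanish on $\Z$, which produces the factor $\zeta^{-3}$.

\smallskip
\textbf{Step 1.} The free equation. We use a heat kernel as initial datum, as in \cite{Mi}. Let
\[
g(t,x)=(T-it)^{-1/2}e^{-\frac{x^2}{4(T-it)}},\qquad U(t,x)=\sum_{k\in\Z}(-1)^kg\big(t,x-k-\tfrac12\big).
\]
Then $PU=0$, $U$ is odd in $x$, and $U(t,x+1)=-U(t,x)$. For $0\le t\le T$ we have $|\partial_xg|\le T^{-3/2}|x|e^{-x^2/(8T)}$. Hence, if $T\le T_0$ with $T_0$ a small absolute constant,
\[
|U(t,x)|\le C|x|e^{-\frac1{200T}}\ \mbox{ for }|x|\le\tfrac14,\qquad|U(0,x)|\ge\tfrac12T^{-1/2}\ \mbox{ for }|x-\tfrac12|\le\sqrt T.
\]
For $T>T_0$ we take instead $U=e^{i\pi^2t}\sin\pi x$. In both cases, Lemma \ref{le:per} gives
\begin{equation}\label{est:low1}
\Cobs(T,0,\Omega)\ge c\,\zeta^{-3}T^{-1}e^{c/T}.
\end{equation}

\textbf{Step 2.} A stationary solution. For an integer $n\ge1$, let $h=-n^2\cos2\pi x$ and $\phi=e^h\sin\pi x$. Then $\phi''=Q\phi$, where
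\[
Q=-\pi^2+8\pi^2n^2\cos^2\pi x+h''+(h')^2,\qquad|Q|+|Q'|\le C_1n^4.
\]
We have $h\le0$ on $[-\frac14,\frac14]$ and $h\ge n^2/2$ on $[\frac13,\frac23]$. Thus
\begin{equation}\label{est:phi}
\int_{-\zeta/2}^{\zeta/2}\phi^2\dd x\le C\zeta^3,\qquad\int_0^1\phi^2\dd x\ge ce^{n^2}.
\end{equation}
By Lemma \ref{le:per} with $U=\phi$, the potential $V=Q$ satisfies
\begin{equation}\label{est:low2}
\Cobs\ge c\,\zeta^{-3}T^{-1}e^{n^2}.
\end{equation}

\textbf{Step 3.} A system. We now obtain \eqref{est:low2} with a potential of size $n^3$. Following an idea of Meshkov \cite{Me}, brought to observability problems in \cite{DZZ}, we pass the solution from one mode to the next as $x$ varies. Here the modes are time frequencies.

Fix $\vartheta\in C_c^\infty((-\frac34,\frac34);[0,1])$ equal to $1$ on $[-\frac12,\frac12]$, and set $\vartheta_k(x)=\vartheta(nx-k)$ for $k\in\Z$. The support of $\vartheta_k'$ is at distance at least $\frac1{4n}$ from $\Z$. On this support, $|\phi'/\phi|=|\pi\cot\pi x+h'|\le Cn^2$. Hence the real functions
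\[
r_k=\big(Q-Q(k/n)\big)\vartheta_k+2\vartheta_k'\frac{\phi'}\phi+\vartheta_k''
\]
are smooth, supported in $\supp\vartheta_k$, and bounded by $Cn^3$. Let $\mathbf e_k\in\CC^2$ be the first basis vector for even $k$ and the second for odd $k$. Define
\[
a=\sum_{k\in\Z}\vartheta_k(x)e^{-iQ(k/n)t}\mathbf e_k,\qquad b=\sum_{k\in\Z}r_k(x)e^{-iQ(k/n)t}\mathbf e_k,\qquad U=\phi a.
\]
From $\phi''=Q\phi$ we get $PU=-\phi b$. Distinct terms of the same parity have disjoint supports. Therefore $1\le|a|^2=\sum\vartheta_k^2\le2$, $|b|\le Cn^3$, and $a^*b=\sum\vartheta_kr_k$ is real. It follows that
\[
V=\frac{ba^*+ab^*}{|a|^2}-\frac{(a^*b)\,aa^*}{|a|^4}
\]
is smooth and Hermitian, with $Va=b$ and $|V|\le C_2n^3$. Thus $PU+VU=0$. Since $|U|$ is $1$-periodic and $\phi^2\le|U|^2\le2\phi^2$, Lemma \ref{le:per} and \eqref{est:phi} give \eqref{est:low2} for this $V$.

\smallskip
\textbf{Step 4.} Conclusion. If $M\ge C_1$ and $\sqrt M\ge1/T$, part (i) follows from Step 2 with $n=\lfloor(M/C_1)^{1/4}\rfloor$, because then $n^2\ge c(T^{-1}+\sqrt M)$. Otherwise it follows from \eqref{est:low1}, after decreasing $c$. In the same way, if $M\ge C_2$ and $M^{2/3}\ge1/T$, part (ii) follows from Step 3 with $n=\lfloor(M/C_2)^{1/3}\rfloor$. Otherwise it follows from \eqref{est:low1}.
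\end{proof}

\appendix
\section{Proof of Lemmas \ref{le:mass} and \ref{le:trace}}\label{App}

\begin{proof}[Proof of Lemma \ref{le:mass}]
Let $\rho_\varepsilon\ge0$ be a standard mollifier in $x$, supported in $[-\varepsilon,\varepsilon]$ with $\varepsilon\le L$. The function $u_\varepsilon=\rho_\varepsilon*u\in C([0,T];H^2)$ solves
\[
Pu_\varepsilon+Wu_\varepsilon=r_\varepsilon-\rho_\varepsilon*(V_0u),\qquad r_\varepsilon=Wu_\varepsilon-\rho_\varepsilon*(Wu).
\]
Since $W$ is locally bounded, $r_\varepsilon\to0$ in $L^2((0,T)\times(-R,R))$ for every $R$. By \eqref{hyp:Vt} we also have $|r_\varepsilon|\le M\rho_\varepsilon*|u|$, which controls the tails uniformly in $\varepsilon$. Hence $r_\varepsilon\to0$ in $L^2((0,T)\times\R)$.

Let $\varphi\in C_c^\infty(\R)$ be real and equal to $1$ near $0$. We pair the equation with $\varphi(x/R)u_\varepsilon$ and take the imaginary part. The term containing $W$ disappears, and the term containing $\partial_x^2$ is $O(R^{-1}\|u_\varepsilon\|^2_{H^1})$. Integrating in time, and letting first $R\to\infty$ and then $\varepsilon\to0$, we obtain
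\[
\|u(t)\|^2=\|u_0\|^2-2\im\int_0^t\int_\R u^*V_0u\dd x\dd s.
\]
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:trace}]
This is a form of Kato's local smoothing effect. We first check that, uniformly in $\tau\in\R$ and $g\in H^2(\R)$,
\begin{equation}\label{est:sup}
\sum_{n\in\Z}\sup_{[n,n+1]}|g|^2\le C\big(\|g\|^2+\|g''+\tau g\|^2\big).
\end{equation}
For $\tau\le1$, this follows from $\|g'\|^2\le\|g\|^2+\|g\|\|g''+\tau g\|$ and the Sobolev embedding. For $\tau>1$, variation of constants shows that on $[n,n+1]$ the function $g$ differs from some $c_+e^{i\sqrt\tau x}+c_-e^{-i\sqrt\tau x}$ by at most $\|g''+\tau g\|_{[n,n+1]}$. For such sums, the $L^\infty$ and $L^2$ norms on a unit interval are uniformly equivalent, because $|\sin\sqrt\tau|/\sqrt\tau\le\sin1<1$. This proves \eqref{est:sup}.

Let $f$ be a Schwartz function, and let $\chi_0\in C_c^\infty(\R)$ equal $1$ on $[0,T]$. Applying \eqref{est:sup} to the time transform of $\chi_0(t)e^{-it\partial_x^2}f$ and integrating in $\tau$, we get the stated bound for this free solution. By density, the bound and the continuity in $x$ hold for all free solutions. In general,
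\[
u(t)=e^{-it\partial_x^2}u_0+i\int_0^T\mathbf 1_{\{s<t\}}e^{-i(t-s)\partial_x^2}(Vu)(s)\dd s,
\]
and $\|(Vu)(s)\|\le Me^{MT}\|u_0\|$ by Lemma \ref{le:mass}. The bound then follows from Minkowski's inequality, and the continuity from dominated convergence.
\end{proof}

\end{document}
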